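\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bOne}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Entrywise Concentration in Degree-Corrected Graph Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Degree-Corrected Stochastic Block Model with one community, an edge probability is commonly estimated by the product of two degrees divided by the total degree. The main theorem of Malinas, Song, and Hero is a tail bound for this estimator, obtained by controlling its numerator and denominator separately. We observe that the estimator exceeds a threshold exactly when a certain quadratic polynomial in the edges is positive, and that the effect of one edge on this polynomial is easy to bound. A single concentration inequality then gives the whole tail bound, with better constants. The theorem as printed has $t^2$ in an exponent where its proof gives $t$, and we show that it is false in that form. Our bound implies the corrected theorem for every $t>0$, under the original hypotheses.
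\end{abstract}

\section{Introduction}

A network can have very uneven degrees without having any communities. A test for communities should therefore allow uneven degrees under its null hypothesis, and the one-community Degree-Corrected Stochastic Block Model (DCSBM) \cite{karrer} is a standard choice. Its edge probabilities are unknown and must be estimated from the observed graph.

Malinas, Song, and Hero \cite{msh} build a spectral test on the estimator $d_id_j/D$, where $d_i$ is the degree of node $i$ and $D$ is the total degree. Their main result, \cite[Theorem IV.7]{msh}, says that its error has scale $n^{-1/2}$ on $n$ nodes and gives an explicit tail bound. The difficulty is that the estimator is a ratio of dependent variables whose denominator can be small.

This paper avoids the ratio altogether: comparing $d_id_j/D$ with a number $q$ amounts to finding the sign of $d_id_j-qD$. The contributions are as follows.
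\begin{enumerate}
\item We derive a tail bound, valid at every deviation, from the mean of $d_id_j-qD$ and its change when one edge is added. The only tool is the bounded differences inequality, whose short proof is included.
\item We deduce the theorem of \cite{msh}, with one exponent corrected, and improve both its error radius and its failure probability.
\item We show by counterexample that the correction is necessary.
\end{enumerate}

Section \ref{sec:prelim} gives the model and the statement from \cite{msh}, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} presents the tail bound, and Section \ref{sec:range} treats the uncorrected statement. Section \ref{sec:conclusion} concludes. The Appendix contains the main proof.

\section{Preliminaries}\label{sec:prelim}

The model is the case $k=1$ of \cite[Definition II.1]{msh}.

\begin{definition}[One-community DCSBM]\label{def:model}
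Let $n\ge2$, $\epsilon\in(0,1/2]$, $w>0$, and $\theta_1,\dots,\theta_n\in(0,1]$ satisfy
\begin{itemize}
\item $\theta_1+\dots+\theta_n=1$;
\item $p_{ij}:=w\theta_i\theta_j\in[\epsilon,1-\epsilon]$ for all $i,j\in[n]$.
\end{itemize}
The adjacency matrix $A=(a_{ij})$ is symmetric, and its entries $a_{ij}\sim\mathrm{Bern}(p_{ij})$, $i\le j$, are independent.
\end{definition}

Write $d_i=\sum_l a_{il}$ and $D=\sum_i d_i$, so that
\begin{equation}\label{eq:means}
\E d_i=w\theta_i,\qquad \E D=w=\sum_{i,j}p_{ij}\ge\epsilon n^2.
\end{equation}
The estimator of $p_{ij}$ is
\[
\hat p_{ij}=\left(\frac{A\bOne\bOne^TA}{\bOne^TA\bOne}\right)_{ij}=\frac{d_id_j}{D}.
\]
If $D=0$ we set $\hat p_{ij}=+\infty$, so the empty graph always counts as a failure.

As printed, \cite[Theorem IV.7]{msh} asserts that for all $t>0$ and $i,j\in[n]$,
\begin{equation}\label{eq:printed}
P\left(|\hat p_{ij}-p_{ij}|>\frac8\epsilon\Big(\sqrt{\tfrac tn}+\tfrac tn\Big)\right)\le 4e^{-2t^2}+2e^{-\epsilon^2n^2/18}.
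\end{equation}
This is false (Proposition \ref{prop:false}), because of a slip in the last step of its proof. Equation (6) of \cite{msh} assigns failure probability $2e^{-2s^2/n}$ to a degree deviation $s$. It is used with $s=\sqrt{tn}$, which gives $2e^{-2t}$ rather than $2e^{-2t^2}$. The corrected theorem is
\begin{equation}\label{eq:corrected}
P\left(|\hat p_{ij}-p_{ij}|>\frac8\epsilon\Big(\sqrt{\tfrac tn}+\tfrac tn\Big)\right)\le 4e^{-2t}+2e^{-\epsilon^2n^2/18},\qquad\forall t>0.
\end{equation}
Equivalently, one may keep the right side of \eqref{eq:printed} and replace $t$ by $t^2$ in the radius. This is the subgaussian behavior that \cite{msh} describes in words after its theorem.

\section{Related Work}\label{sec:related}

\paragraph{Degree-Based Estimators}
Definition \ref{def:model} is a case of the expected degree model of Chung and Lu \cite{chunglu}. Perry and Wolfe \cite{perry} show that $\hat p_{ij}$ approximates the maximum likelihood estimate in sparse graphs. Moment approximations and central limit theorems for degree-based estimators appear in \cite{arcolano,olhede}.

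\paragraph{Separate Control of the Denominator}
The closest work is \cite{msh}, which contains the only earlier argument for \eqref{eq:corrected} that we know. It expands the error in $d_id_j$ into three terms, splits $D$ into diagonal and off-diagonal parts, and applies Hoeffding's inequality \cite{hoeffding} to four sums. It then restricts to the event $|D-w|\le w/2$ and combines the estimates through a perturbation lemma for ratios. Shao and Le \cite{shao} use the same kind of event in moment calculations for this model. The proof below has none of these steps.

\paragraph{Clearing the Denominator}
Studying a ratio $X/Y$ through the variables $X-qY$ is a classical device of Geary \cite{geary} and Fieller \cite{fieller}, who used it for normal variables. The bounded differences inequality is due to McDiarmid \cite{mcdiarmid}, building on \cite{hoeffding}. Neither ingredient is new. Our observation is that together they give both terms of \eqref{eq:corrected} at once.

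\section{Concentration for the DCSBM Using Bounded Differences}\label{sec:main}

\subsection{A Tail Bound at Every Deviation}

\begin{theorem}\label{thm:main}
Let $A$ be as in Definition \ref{def:model}. Then
\[
P\big(|\hat p_{ij}-p_{ij}|\ge r\big)\le2\exp\left(-\frac{\epsilon^2n^2r^2}{4(n+r^2)}\right),\qquad\forall r>0,\ \forall i,j\in[n].
\]
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec:proof}.
\end{proof}

The exponent is of order $\epsilon^2nr^2$ for small $r$ and levels off at order $\epsilon^2n^2$ for large $r$. These two regimes are the two terms of \eqref{eq:corrected}.

\subsection{The Theorem of Malinas, Song, and Hero}

\begin{corollary}\label{cor:msh}
Let $A$ be as in Definition \ref{def:model}. Then
\[
P\left(|\hat p_{ij}-p_{ij}|\ge\frac8\epsilon\sqrt{\tfrac tn}\right)\le2e^{-12t}+2e^{-\epsilon^2n^2/16},\qquad\forall t>0,\ \forall i,j\in[n].
\]
In particular, \eqref{eq:corrected} holds.
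\end{corollary}
\begin{proof}
Take $r=(8/\epsilon)\sqrt{t/n}$ in Theorem \ref{thm:main}. The fraction in the exponent is at least $3\epsilon^2nr^2/16=12t$ if $r^2\le n/3$, and at least $\epsilon^2n^2/16$ otherwise.
\end{proof}

Thus the term $t/n$ in the radius is unnecessary. The corollary also implies the failure bound $2e^{-2t}+2e^{-2t^2}+2e^{-\epsilon^2n^2/18}$, which results from correcting only the affected summand in the proof in \cite{msh}.

\section{Range of Validity of the Printed Bound}\label{sec:range}

This section is not needed for the results above. It explains why \eqref{eq:printed} has to be corrected.

\begin{proposition}\label{prop:false}
Let $\epsilon=1/2$, $w=n^2/2$, and $\theta_l=1/n$ for all $l$, so that every $p_{ij}$ equals $1/2$. Then \eqref{eq:printed} fails
\begin{enumerate}
\item for $t=n/1600$, all $i,j$, and every $n\ge10^6$;
\item for each fixed $t\ge100$, $i=j$, and all sufficiently large $n$.
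\end{enumerate}
\end{proposition}
\begin{proof}
1) The radius is $16(1/40+1/1600)=0.41$. Fix $l\ne i$. With probability $2^{-n-1}>e^{-0.7n}$, row $i$ of $A$ is zero and $a_{ll}=1$. In that case $D>0$ and $\hat p_{ij}=0$, so the error is $1/2$. However, the right side of \eqref{eq:printed} is
\[
4e^{-n^2/1280000}+2e^{-n^2/72}\le6e^{-0.78n}<e^{-0.7n}.
\]

2) Write $d_i=(n+\sqrt n\,Z_n)/2$. By the central limit theorem, $Z_n$ converges in law to a standard normal variable $Z$. The variance of $D$ is at most $n^2/2$, so $D/n^2=1/2+O_P(1/n)$. Hence $\hat p_{ii}=1/2+Z_n/\sqrt n+O_P(1/n)$, and the left side of \eqref{eq:printed} tends to
\[
P\big(|Z|>16\sqrt t\big)\ge\sqrt{2/\pi}\;e^{-(16\sqrt t+1)^2/2}\ge e^{-130t}.
\]
The right side tends to $4e^{-2t^2}\le4e^{-200t}$, which is smaller.
\end{proof}

\begin{remark}
For every model in Definition \ref{def:model}, \eqref{eq:printed} does hold as printed when $t\le6$ or $t\ge n/16$. The first case follows from Corollary \ref{cor:msh}, since then $12t\ge2t^2$. In the second case the radius is at least $2/\epsilon$. As $0\le\hat p_{ij}\le n^2/D$, a failure forces $D<\epsilon n^2/2$. By \eqref{eq:means} and Lemma \ref{lem:bd}, applied to $D$ with $V=2n^2$, this has probability at most $e^{-\epsilon^2n^2/4}$. Proposition \ref{prop:false} shows that both ranges are the best possible up to absolute constants.
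\end{remark}

\section{Conclusion}\label{sec:conclusion}

The concentration of $d_id_j/D$ reduces to the mean and the one-edge increments of $d_id_j-qD$. This gives a stronger form of the corrected main theorem of \cite{msh}. The proof uses $\epsilon$ only through $w\ge\epsilon n^2$, so Theorem \ref{thm:main} and Corollary \ref{cor:msh} also hold with the average edge probability $w/n^2$ in place of $\epsilon$. The spectral conjectures of \cite{msh} are not addressed here.

\section{Appendix}

\subsection{Notation and Conventions}

We write $[n]=\{1,\dots,n\}$, $\bOne$ for the all-ones vector, and $1_S$ for the indicator of a statement $S$. The letter $e$ ranges over the possible edges $\{l,m\}\subseteq[n]$, with $|e|=1$ for a loop and $|e|=2$ otherwise. Each node lies in $n$ possible edges, so $\sum_e|e|=n^2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsubsection{A Useful Lemma}

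We recall the following inequality with its standard proof.

\begin{lemma}[Bounded differences \cite{mcdiarmid}]\label{lem:bd}
Let $f$ be a real function of finitely many independent Bernoulli variables $x_e$. Suppose that changing $x_e$ alone changes $f$ by at most $c_e$, and let $V>0$ satisfy $\sum_ec_e^2\le V$. Then for $s>0$, each of $P(f-\E f\ge s)$ and $P(f-\E f\le-s)$ is at most $e^{-2s^2/V}$.
\end{lemma}
\begin{proof}
If $Y$ takes two values at most $c$ apart, the second derivative of $\lambda\mapsto\log\E e^{\lambda Y}$ is the variance of a law on those values, so it is at most $c^2/4$. Thus $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2c^2/8}$. Apply this to one coordinate at a time. Averaging $f$ over a coordinate preserves the bounds for the others, so $\E e^{\lambda(f-\E f)}\le e^{\lambda^2V/8}$. Now use Markov's inequality with $\lambda=\pm4s/V$.
\end{proof}

\subsubsection{Proof of Main Result}

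\begin{proof}
We may assume $\epsilon nr\ge2$, since otherwise the claimed bound exceeds $2e^{-1/n}>1$. Put $p=p_{ij}$, and for $0\le q\le1+r$ let
\[
F_q=d_id_j-qD.
\]
If $\hat p_{ij}\ge p+r$, then $F_{p+r}\ge0$; this includes the case $D=0$. If $\hat p_{ij}\le p-r$, then $p-r\ge0$ and $F_{p-r}\le0$.

\emph{The mean.} By \eqref{eq:means}, $\E F_q=(p-q)w+\Cov(d_i,d_j)$. Each degree has variance at most $n/4$, so $|\Cov(d_i,d_j)|\le n/4$. In the first case above, $F_{p+r}$ therefore exceeds its mean by at least
\[
rw-n/4\ \ge\ \tfrac78\epsilon n^2r=:s.
\]
In the second case, $F_{p-r}$ falls below its mean by at least $s$.

\emph{One edge.} Degrees lie in $[0,n]$, so adding an edge $e$ raises $d_id_j$ by an amount between $0$ and $b_e:=n(1_{i\in e}+1_{j\in e})$, also when $i=j$. It raises $qD$ by $q|e|$. Hence it changes $F_q$ by at most $c_e:=\max(b_e,q|e|)$. Since $b_e\le2n$, $|e|\le2$, and $q^2\le2+2r^2\le n+2r^2$,
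\[
\sum_ec_e^2\ \le\ 2n\sum_eb_e+2q^2\sum_e|e|\ =\ 4n^3+2q^2n^2\ \le\ 6n^2(n+r^2)=:V.
\]
By Lemma \ref{lem:bd}, each of the two cases has probability at most
\[
e^{-2s^2/V}=\exp\left(-\frac{49}{192}\cdot\frac{\epsilon^2n^2r^2}{n+r^2}\right)\le\exp\left(-\frac{\epsilon^2n^2r^2}{4(n+r^2)}\right).\qedhere
\]
\end{proof}

\end{document}
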